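\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\HS}{\mathrm{HS}}

\title{A distribution-free lower bound for the estimation of the memory parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note asks how much of the known lower bound for estimating the memory parameter $\alpha$ is due to Gaussianity. The spectral density is $x^{-\alpha}L(x)$, with $|\alpha|\le\delta<1$ and $|xL'(x)/L(x)|\le\eta^*(x)$ for a monotone, regularly varying envelope $\eta^*$ vanishing at $0$. The Wold innovations are i.i.d.\ with an arbitrary known distribution of finite variance. We prove that the minimax absolute error for $n$ observations is at least of order $\eta^*(1/n)$, with constant $1$ if $\eta^*$ is slowly varying, even when all the innovations are observed as well. Unobserved symmetric Bernoulli innovations attain this bound up to a logarithmic factor in the argument of $\eta^*$. For slowly varying $\eta^*$, we deduce that Soulier's Gaussian bound is asymptotically exact for every innovation distribution if and only if $\eta^*(x\eta^*(x))\sim\eta^*(x)$ as $x\to0$.
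\end{abstract}

\section{Introduction}

Consider a stationary process $\{X_t\}$ with spectral density
\[
f(x)=|x|^{-\alpha}L(x),
\]
where $L$ is slowly varying at the origin. The memory parameter $\alpha\in(-1,1)$ is to be estimated from $X_1,\dots,X_n$. When $L(x)=L(0)+O(x^\rho)$, \citet{GRS} showed that the smallest possible error is of order $n^{-\rho/(2\rho+1)}$. \citet{S}, following the treatment of the tail index by \citet{D}, assumed only an envelope condition $|xL'(x)/L(x)|\le\eta^*(x)$. He obtained a lower bound of order $\eta^*(t_n)$, where
\begin{equation}\label{tn}
nt_n\,\eta^*(t_n)^2\to1 .
\end{equation}
For slowly varying $\eta^*$ the constant in his bound is $1$. Under an additional condition on $\eta^*$, he showed that log-periodogram regression attains it for Gaussian processes.

Both lower bounds are proved by comparing Gaussian processes. They say nothing about a linear process whose innovations have another prescribed distribution. Likelihood theory for non-Gaussian long memory was developed for parametric models with a smooth innovation density by \citet{HTSC}; see also \citet{R05}. Without smoothness, very large gains are possible. For a discrete input, \citet{GG96} recover an autoregressive filter exactly from finitely many observations, and \citet{GG99} obtain rates which may be exponential in other parametric models. It is therefore conceivable that a favourable distribution removes the logarithmic rates found by Soulier.

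We show that none does. For every innovation distribution with finite variance the error is at least of order $\eta^*(1/n)$, with constant $1$ for slowly varying envelopes. For logarithmic envelopes this is exactly the Gaussian bound. For envelopes that vanish faster the two bounds separate, and we show by an example that the Gaussian bound then fails. This leads to a necessary and sufficient condition on a slowly varying envelope for the Gaussian bound to be distribution-free.

Section~\ref{sec:lower} describes the model and proves the lower bound, which is our main result. Section~\ref{sec:upper} contains two upper bounds, one for all distributions and one for Bernoulli innovations. The criterion is derived in Section~\ref{sec:dep}, and auxiliary lemmas are collected in Section~\ref{sec:tech}.

\section{Lower bound}\label{sec:lower}

Throughout, $\delta\in(0,1)$ is fixed. The function $\eta^*$ is positive and nondecreasing on $(0,\pi]$, tends to $0$ at $0$, and is regularly varying there with index $\rho\ge0$.

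\begin{definition}
The class $\mathcal F$ consists of the even positive functions $f$ such that $\log f$ is locally absolutely continuous on $(0,\pi]$ and, for some $\alpha=\alpha(f)\in[-\delta,\delta]$,
\[
|x(\log f)'(x)+\alpha|\le\eta^*(x)\quad\text{a.e.\ on }(0,\pi].
\]
\end{definition}

In the notation of \citet{S}, this says that $L\in SV(\eta^*)$. For $f\in\mathcal F$, let $A(z)=\sum_{j\ge0}a_jz^j$ be the outer function in the Hardy space $\mathcal H^2$ with $a_0>0$ and $|A(e^{\ii x})|^2=2\pi f(x)$. Its coefficients are real. Let $\mu$ be a distribution with mean $0$ and variance $1$, let $\epsilon=\{\epsilon_t\}_{t\in\mathbb Z}$ be i.i.d.\ with law $\mu$, and set
\[
X_t=\sum_{j\ge0}a_j\epsilon_{t-j}.
\]
Thus $X$ has spectral density $f$ and standardised Wold innovations $\epsilon$. Define
\[
R_n(\mu)=\inf_{\hat\alpha}\sup_{f\in\mathcal F}\E_f|\hat\alpha-\alpha(f)|,
\]
where $\hat\alpha$ is a function of $X_1,\dots,X_n$ which may depend on $\mu$, $\delta$ and $\eta^*$. Let $R_n^\circ(\mu)\le R_n(\mu)$ be the same risk when $\hat\alpha$ may also use the whole sequence $\epsilon$.

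\begin{theorem}\label{th:lower}
For every distribution $\mu$ with mean $0$ and variance $1$,
\[
\liminf_{n\to\infty}\frac{R_n^\circ(\mu)}{\eta^*(1/n)}>0 .
\]
If $\rho=0$, this lower limit is at least $1$.
\end{theorem}

In the examples, formulas for $\eta^*$ are meant to hold near $0$.

\begin{example}\label{ex:log}
The envelope $\eta^*(x)=b/\log(1/x)$, $b>0$, allows the factors $L(x)=\log^{\pm b}(1/x)$. Whatever the innovations, the minimax risk is at least $\{b+o(1)\}/\log n$. For the envelope $\{\log(1/x)\log\log(1/x)\}^{-1}$ it is at least $\{1+o(1)\}/(\log n\log\log n)$.
\end{example}

\begin{example}\label{ex:power}
For $\eta^*(x)=x^\rho$ with $\rho>0$, the bound is of order $n^{-\rho}$.
\end{example}

A comparison of two spectral densities cannot prove Theorem~\ref{th:lower}: if $\mu$ has no atoms, distinct filters give mutually singular laws of $(\epsilon,X_1)$. We compare two mixtures instead. Given $\epsilon$, a change of $\alpha$ will be cancelled \emph{exactly} on $\{1,\dots,n\}$ by a small change of the filter at remote lags. The cancellation is obtained by repeated Monte Carlo approximation of a residual, in the spirit of Maurey's empirical method and of the golfing scheme of \citet{Gr}. Here each repetition works at a finer time scale than the last.

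We write $G(x)$ for the boundary value $G(e^{\ii x})=\sum_kg_ke^{\ii kx}$ of a filter, $G\epsilon$ for the sequence $\sum_kg_k\epsilon_{t-k}$, and $\|G\|_2^2=\sum_k|g_k|^2$. For $0<x\le\pi$, put
\[
[G](x)=|G(x)|+|xG'(x)|,
\]
so that $[GH]\le[G][H]$. Fix an integer $r>\rho$. Potter's bound \citep[Theorem~1.5.6]{BGT} gives
\begin{equation}\label{potter}
\eta^*(y)\le C(y/x)^r\eta^*(x),\qquad 0<x\le y\le\pi .
\end{equation}
The letters $C$ and $c$ denote positive constants which depend only on $\eta^*$, $\delta$, $r$ and $\mu$.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Fix $\kappa\in(0,1)$. Two small numbers $\nu,\ell\in(0,1)$ will be chosen later, in this order and independently of $n$. Let $n$ be large, and put
\[
\tau=\ell/n,\qquad \alpha_n=(1-\kappa)\eta^*(\tau),\qquad m(x)=\min(1,nx).
\]
By \eqref{potter} and monotonicity,
\begin{equation}\label{room}
\alpha_n m(x)^r\le C\eta^*(x),\qquad 0<x\le\pi .
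\end{equation}

Let $w$ be the power of $2$ in $[n,2n)$. For $i\ge0$ define
\[
w_i=\max(2^{-i}w,1),\qquad S_i(z)=\frac1{w_i}\sum_{k=0}^{w_i-1}z^k,\qquad G_i=\prod_{k\ge i}S_k^2,
\]
and let $Q=S_0G_1$. The products are finite. The polynomials $Q$ and $G_i$, $i\ge1$, have degree at most $3w$. We have $|xS_i(x)|\le\pi/w_i$ and $|xS_i'(x)|\le\pi$. The coefficients of $G_i/S_i$ form a probability distribution on $[0,3w_i]$, and those of $Q/S_0$ form one on $[0,2w_0]$. Therefore
\begin{equation}\label{avg}
[G_i]+[Q]\le C,\qquad [1-Q]\le Cm,\qquad nx|G_i(x)|\le\pi2^im(x).
\end{equation}

\emph{Step 1: two filters.} Let $H_0$ be the function of Lemma~\ref{lem:H}, and set
\[
H=\{1-(1-Q)^{r+1}\}H_0,\qquad A^\pm=\exp(\pm\alpha_nH/2).
\]
By that lemma and \eqref{avg}, $[H]\le C\log(1+\tau/x)$ and
\begin{equation}\label{HH}
[H-H_0]\le Cm^{r+1}\tau/x\le C\ell m^r .
\end{equation}
Since $\alpha_n\to0$, we have
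\begin{equation}\label{Apm}
[A^\pm]\le e^{\alpha_n[H]/2}\le(1+\tau/x)^{1/4}.
\end{equation}
Hence $A^+$ and $A^-$ are mutually inverse outer functions in $\mathcal H^2$. Moreover $A^+-A^-=QD$, where
\[
D=\frac{1-(1-Q)^{r+1}}{Q}\,H_0\,\frac{\alpha_n}2\int_{-1}^1e^{s\alpha_nH/2}\,ds .
\]
The first factor is a polynomial in $Q$. Thus $D\in\mathcal H^1$ and $|D(x)|\le C\alpha_n(1+\tau/x)^{1/4}\log(1+\tau/x)$. It follows that $D\in\mathcal H^2$ and
\begin{equation}\label{D}
\|D\|_2^2\le C\alpha_n^2\ell/n .
\end{equation}

\emph{Step 2: a random perturbation.} Put
\[
E_j(z)=z^{4wj(r+2)}(1-z^{4w})^{r+1},\qquad N_i=2^{6i},\qquad\lambda_i=\nu\alpha_n2^{-14i}.
\]
For $i\ge1$ and $1\le j\le N_i$, let $\theta_{ij}$ be uniform on $[-\lambda_i,\lambda_i]$. These variables are independent of each other and of $\epsilon$. Define
\[
b_\theta=\sum_{i\ge1}\sum_{j=1}^{N_i}\theta_{ij}G_iE_j,\qquad
A^\pm_\theta=A^\pm+b_\theta=A^\pm(1+b_\theta A^\mp).
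\]
We have $|E_j|\le Cm^{r+1}$ and $|E_j'|\le Cjn\,m^r$. By \eqref{avg}, $[G_iE_j]\le C2^{7i}m^{r+1}$ for $j\le N_i$. Summing and using \eqref{Apm}, we get
\[
[b_\theta]\le C\nu\alpha_nm^{r+1},\qquad[b_\theta A^\mp]\le C\nu\alpha_nm^r .
\]
The function $b_\theta A^\mp$ is in $\mathcal H^2$ and is bounded by $1/2$ on the circle, hence also in the disc. So $A_\theta^\pm$ is outer, with real coefficients and a positive constant term.

Let $f_\theta^\pm=|A_\theta^\pm|^2/(2\pi)$. Lemma~\ref{lem:H}, \eqref{HH} and \eqref{room} give
\begin{align*}
|x(\log f^\pm_\theta)'(x)\pm\alpha_n|
&\le\alpha_n\mathbf 1_{\{x>\tau\}}+C(\ell+\nu)\alpha_nm(x)^r\\
&\le\{1-\kappa+C(\ell+\nu)\}\eta^*(x).
\end{align*}
Fix $\nu$ with $C\nu\le\kappa/2$, and require $\ell\le\nu$. Then, for every $\theta$, $f_\theta^\pm$ belongs to $\mathcal F$ and has memory parameter $\pm\alpha_n$.

\emph{Step 3: exact cancellation.} Let $W=\{n-4w+1,\dots,n\}$. For a polynomial $G$, let $\mathbf G$ be the lower triangular Toeplitz matrix by which $G$ acts on $\mathbb R^W$, vectors being extended by zero. Products of polynomials correspond to products of matrices. If $G$ has degree at most $3w$, then for any sequence $u$ the vector $\mathbf G(u|_W)$ agrees with $Gu$ on $\{1,\dots,n\}$. Also $\|\mathbf S_i\|\le1$ and $\|\mathbf S_i\|_\HS^2\le4w/w_i\le2^{i+2}$.

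Put $\epsilon_t^*=(\operatorname{sign}\epsilon_t-\E\operatorname{sign}\epsilon_0)/\E|\epsilon_0|$. These variables are bounded and centred, and $\E\epsilon_t\epsilon_t^*=1$. Define
\[
\xi_j=(E_j\epsilon)|_W,\qquad\xi_j^*=\tbinom{2r+2}{r+1}^{-1}(E_j\epsilon^*)|_W .
\]
The pairs $(\xi_{j,t},\xi^*_{j,t})$, $j\ge1$, $t\in W$, depend on disjoint sets of innovations. They are i.i.d.\ and centred, their second component is bounded, and $\E\xi_{j,t}\xi^*_{j,t}=1$. Expanding the products shows that, for $a,b\in\mathbb R^W$,
\begin{equation}\label{dual}
\E\langle a,\xi_j\rangle\langle b,\xi_j^*\rangle=\langle a,b\rangle,\qquad
\E\langle a,\xi_j\rangle^2\langle b,\xi_j^*\rangle^2\le C|a|^2|b|^2 .
\end{equation}
For $i\ge1$ let
\[
\Sigma_i=\frac1{N_i}\sum_{j=1}^{N_i}\xi_j\xi_j^{*\top},\qquad
T_i=\mathbf S_i(I-\Sigma_i)\mathbf S_{i-1},\qquad
Z_i=\frac1{N_i}\sum_{j=1}^{N_i}|\mathbf S_{i-1}^\top\xi_j^*| .
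\]
Then $\E Z_i\le C2^{i/2}$. Applying \eqref{dual} to each entry of $T_i$ yields
\[
\E\|T_i\|_\HS^2\le CN_i^{-1}\|\mathbf S_i\|^2_\HS\|\mathbf S_{i-1}\|^2_\HS\le C2^{-4i}.
\]

Now define, as functions of $\epsilon$ alone,
\[
u_1=(D\epsilon)|_W,\qquad u_{i+1}=T_iu_i,\qquad
\Delta_{ij}=N_i^{-1}\langle\xi_j^*,\mathbf S_{i-1}u_i\rangle,
\]
and $v_i=\mathbf G_i\mathbf S_{i-1}u_i$. Since $G_i=G_{i+1}S_i^2$,
\begin{equation}\label{tel}
v_i-\sum_{j=1}^{N_i}\Delta_{ij}\mathbf G_i\xi_j
=\mathbf G_i(I-\Sigma_i)\mathbf S_{i-1}u_i=v_{i+1}.
\end{equation}
By \eqref{D} and the moment bounds above, the variable
\[
V=\frac{|u_1|}{\alpha_n\sqrt\ell}+\sum_{i\ge1}\big(2^i\|T_i\|+2^{-i}Z_i\big)
\]
satisfies $\E V\le C$. The following bounds hold pathwise, so no independence between levels is needed. First,
\[
|v_i|\le|u_i|\le\alpha_n\sqrt\ell\,V^i2^{-i(i-1)/2}\to0\qquad(i\to\infty).
\]
Second, $\sum_j|\Delta_{ij}|\le Z_i|u_i|$, so that
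\begin{equation}\label{cost}
\sum_{i,j}\frac{|\Delta_{ij}|}{\lambda_i}\le\frac{\sqrt\ell}\nu\,\Phi(V),\qquad
\Phi(v)=\sum_{i\ge1}v^{i+1}2^{15i-i(i-1)/2}<\infty .
\end{equation}
Sum \eqref{tel} over $i$, and recall that $v_1=\mathbf Qu_1$. Almost surely,
\begin{equation}\label{cancel}
(A^+\epsilon)_t-(A^-\epsilon)_t=\sum_{i,j}\Delta_{ij}(G_iE_j\epsilon)_t,\qquad1\le t\le n .
\end{equation}

\emph{Step 4: conclusion.} The series $\sum_{i,j}\lambda_i|(G_iE_j\epsilon)_t|$ has finite mean, so $(b_\theta\epsilon)_t$ can be computed term by term. By \eqref{cancel}, the filters $A_\theta^+$ and $A^-_{\theta+\Delta}$ produce the same $X_1,\dots,X_n$. Given $\epsilon$, the laws of $\theta$ and $\theta+\Delta$ are at total variation distance at most $\sum_{i,j}|\Delta_{ij}|/\lambda_i$.

Let $\PP^\pm$ be the law of $(\epsilon,X_1,\dots,X_n)$ under the random filter $A_\theta^\pm$. By \eqref{cost},
\[
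d_{\mathrm{TV}}(\PP^+,\PP^-)\le\E\min\{1,\sqrt\ell\,\Phi(V)/\nu\}.
\]
Since $\E V\le C$, we can choose $\ell$, independently of $n$, to make this at most $\kappa$. Any estimator satisfies $|\hat\alpha-\alpha_n|+|\hat\alpha+\alpha_n|\ge2\alpha_n$. Integrating against the common part of $\PP^+$ and $\PP^-$ gives
\[
R_n^\circ(\mu)\ge(1-\kappa)\alpha_n=(1-\kappa)^2\eta^*(\ell/n)\sim(1-\kappa)^2\ell^\rho\eta^*(1/n).
\]
This proves the first claim. For $\rho=0$, let $\kappa\to0$.
\end{proof}

\section{Upper bound}\label{sec:upper}

We first check that no distribution is asymptotically worse than the Gaussian one, in order for $\rho>0$ and in constant for $\rho=0$. Let $h_t$ be proportional to $\sin\{\pi t/(n+1)\}$ for $1\le t\le n$ and zero otherwise, with $\sum h_t^2=1$. Put
\[
d_X(y)=\sum_th_tX_te^{\ii ty},\qquad\hat F(x)=\int_x^{2x}|d_X(y)|^2\,dy .
\]
Let $\hat\alpha_x$ be the projection of $1-\log_2\{\hat F(2x)/\hat F(x)\}$ on $[-1,1]$, or $0$ if this is undefined. It is a variant of the averaged periodogram estimator of \citet{R94}.

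\begin{theorem}\label{th:all}
For every $\mu$ with mean $0$ and variance $1$, and for $1/n\le x\le1/8$,
\begin{equation}\label{finite}
\sup_{f\in\mathcal F}\E_f|\hat\alpha_x-\alpha|\le\eta^*(4x)+C(nx)^{-1/2}.
\end{equation}
Consequently $\limsup_nR_n(\mu)/\eta^*(t_n)$ is finite, and is at most $1$ if $\rho=0$.
\end{theorem}

\begin{remark}\label{rem:gauss}
For Gaussian $\mu$, Theorem~1 of \citet{S} shows that $\liminf_nR_n(\mu)/\eta^*(t_n)$ is positive, and at least $1$ if $\rho=0$. (His alternatives have memory parameters tending to $0$, so the restriction $|\alpha|\le\delta$ is harmless.) Thus the Gaussian minimax risk is equivalent to $\eta^*(t_n)$ for every slowly varying envelope. The additional condition in his Corollary~1 is not needed.
\end{remark}

The next result limits how far Theorem~\ref{th:lower} can be improved. The innovations are not observed here.

\begin{theorem}\label{th:sign}
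Let $\mu_0$ be the uniform distribution on $\{-1,1\}$, and let
\[
s_n=n^{-1}\log\{1/\eta^*(1/n)\}.
\]
Then $\limsup_nR_n(\mu_0)/\eta^*(s_n)$ is finite, and is at most $1$ if $\rho=0$.
\end{theorem}

\begin{corollary}\label{cor:sharp}
If $\rho=0$ and $\eta^*(s_n)\sim\eta^*(1/n)$, then $R_n(\mu_0)\sim R_n^\circ(\mu_0)\sim\eta^*(1/n)$.
\end{corollary}

\begin{example}[Example~\ref{ex:power} continued]
For $\eta^*(x)=x^\rho$ and large $n$,
\[
cn^{-\rho}\le R_n(\mu_0)\le C(n^{-1}\log n)^\rho .
\]
The exponent in Theorem~\ref{th:lower} is thus the best possible for every $\rho>0$. We do not determine the logarithmic factor.
\end{example}

\begin{proof}[Proof of Theorem~\ref{th:all}]
Let $F(x)=\int_x^{2x}|A(y)|^2dy$, which is of order $xf(x)$. Let $\hat h(u)=\sum_th_te^{\ii tu}$. Since $\sum(h_t-h_{t-1})^2\le Cn^{-2}$, we have $\int_{-\pi}^\pi|u||\hat h(u)|^2du\le C/n$. Parseval's identity and \eqref{L2} give
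\begin{align*}
\E\int_x^{2x}|d_X-Ad_\epsilon|^2dy
&=\frac1{2\pi}\int_{-\pi}^\pi|\hat h(u)|^2\int_x^{2x}|A(y-u)-A(y)|^2dy\,du\\
&\le CF(x)/(nx).
\end{align*}
The quadratic form $\int_x^{2x}|Ad_\epsilon|^2dy$ has diagonal part $F(x)U$, where $U=\sum h_t^2\epsilon_t^2$. By Parseval again, its off-diagonal part has variance at most $Cn^{-1}\int_x^{2x}f^2\le CF(x)^2/(nx)$. Only second moments of $\mu$ enter here. By the Cauchy--Schwarz inequality,
\[
\E|\hat F(x)/F(x)-U|\le C(nx)^{-1/2}.
\]
The same bound holds at $2x$, with the same $U$.

Since $|\log_2\{f(2y)/f(y)\}+\alpha|\le\eta^*(4x)$ for $y\le2x$, we have
\[
|1-\log_2\{F(2x)/F(x)\}-\alpha|\le\eta^*(4x).
\]
The error of $\hat\alpha_x$ never exceeds $2$. Hence, on $\{U\ge1/2\}$,
\[
|\hat\alpha_x-\alpha|\le\eta^*(4x)+C|\hat F(x)/F(x)-U|+C|\hat F(2x)/F(2x)-U| .
\]
Truncating $\epsilon_t^2$ and applying Chebyshev's inequality gives $\PP(U<1/2)\le C/n$. This proves \eqref{finite}. With $x=Kt_n$, the upper limit in the theorem is at most $(4K)^\rho+CK^{-1/2}$, for every $K\ge1$.
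\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sign}]
Write $\eta_n=\eta^*(1/n)$. By \eqref{potter}, $\eta_n\ge cn^{-r}$. Our estimator will take values in $[-1,1]$. So Lemma~\ref{lem:decode} allows us to treat $\epsilon_t$, $n/10\le t\le n$, as known, at a cost $O(\eta_n^2)$. We estimate the gain of the filter on two bands by a local polynomial fit, a standard device in system identification.

\emph{The estimator.} Let $N=\lceil3\log(1/\eta_n)\rceil$ and $x_0=KN/n$, where $K$ is a large constant. Fix $\lambda>e^2$, and let $x$ stand for $x_0$ or $\lambda x_0$. The constants below do not depend on $\lambda$, once $n$ is large.

Let $\psi$ be the indicator of $[1.02,1.08]$ convolved with $N+1$ centred uniform densities of half-width $0.02/(N+1)$. This classical cutoff is supported in $[1,1.1]$ and equals $1$ on $[1.04,1.06]$. It satisfies $0\le\psi\le1$ and $|\psi^{(k)}|\le(CN)^k$ for $k\le N$. For a function $g$ on $[1,1.1]$, let $\Lambda_g$ be the two-sided filter
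\[
\Lambda_g(y)=x^{-1/2}(\psi g)(y/x),\qquad|y|\le\pi,
\]
and put $\|g\|_\psi=\|\Lambda_g\|_2=(\int|\psi g|^2du/2\pi)^{1/2}$. On polynomials of degree at most $r$, this norm is equivalent to the Euclidean norm of the coefficients, uniformly in $N$.

For $-1\le s\le r$, let $F_s$ be the filter $\Lambda_{u^s}$ with the coefficients at lags $|k|>n/10$ removed. Let $J=[n/4,3n/4]\cap\mathbb Z$ and $\|v\|_J^2=|J|^{-1}\sum_{t\in J}|v_t|^2$. For $\beta$ in the grid $\mathcal B=[-1,1]\cap\eta_n^2\mathbb Z$, let $\hat c\in\mathbb C^{r+1}$ minimise
\[
\Big\|F_{\beta/2}X-\sum_{j=0}^rc_jF_j\epsilon\Big\|_J .
\]
Put $\hat P(u)=\sum\hat c_ju^j$ and $M_x(\beta)=\|\hat P\|_\psi/\|1\|_\psi$. Let $\hat\alpha$ be the smallest $\beta\in\mathcal B$ for which
\[
\Psi(\beta):=\beta\log\lambda+2\log\{M_{\lambda x_0}(\beta)/M_{x_0}(\beta)\}\ge0 .
\]
Set $\hat\alpha=0$ if any of these operations is undefined.

\emph{Truncation.} The coefficients of $\Lambda_{u^s}$ are $x^{1/2}\phi(kx)$, where $\phi(t)=(2\pi)^{-1}\int\psi(u)u^se^{-\ii tu}du$. Integrating by parts $N$ times gives
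\[
|\phi(t)|+|\phi'(t)|\le(C_1N/|t|)^N .
\]
Take $K\ge10eC_1$. The sequence of removed coefficients then has $\ell^1$ norm at most $Cx^{-1/2}e^{-N}$ and total variation at most $Cx^{1/2}e^{-N}$. Hence
\[
|F_s(y)-\Lambda_{u^s}(y)|\le Cx^{-1/2}e^{-N}\min(1,x/|y|).
\]
By \eqref{ratio}, this difference applied to $\epsilon$ or to $X/A(x)$ has variance at most $Ce^{-2N}\le C\eta_n^6$. There are $O(\eta_n^{-2})$ relevant values of $s$. Outside an event of probability $O(\eta_n^2)$, all these truncation errors therefore have $\|\cdot\|_J$ norm at most $\eta_n$.

\emph{Concentration.} For fixed $g$, the variable $\|\Lambda_g\epsilon\|_J^2$ is a nonnegative quadratic form. Its trace is $\|g\|_\psi^2$ and its operator norm is at most $\sup|g|^2/(x|J|)$. By \eqref{HW}, for $0<t\le1$,
\begin{equation}\label{conc}
\PP\big(\big|\|\Lambda_g\epsilon\|_J^2-\|g\|_\psi^2\big|>t\sup|g|^2\big)\le2e^{-ct^2KN}.
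\end{equation}
Let $P_x$ be the polynomial of Lemma~\ref{lem:poly}, and put
\[
g_\beta(u)=u^{\beta/2}A(xu)/A(x)-P_x(u).
\]
On $[1,1.1]$ we have $|u^{(\beta-\alpha)/2}-1|\le|\beta-\alpha|/20$. Hence $\sup|g_\beta|\le|\beta-\alpha|/20+C\eta^*(x)$.

Apply \eqref{conc}, with a small fixed $t$, to each $g_\beta$ and, by polarisation, to the entries of the Gram matrix of the regressors. For $K$ large, outside an event of probability $O(\eta_n^2)$,
\[
\|\Lambda_{g_\beta}\epsilon\|_J\le2\|1\|_\psi\sup|g_\beta|,\qquad
\Big\|\sum c_jF_j\epsilon\Big\|_J\ge\frac12\Big\|\sum c_ju^j\Big\|_\psi
\]
for all $\beta\in\mathcal B$ and all $(c_j)\in\mathbb C^{r+1}$.

\emph{The error.} Before truncation, $\Lambda_{u^{\beta/2}}X=A(x)(\Lambda_{P_x}\epsilon+\Lambda_{g_\beta}\epsilon)$. Least squares projection is a contraction for $\|\cdot\|_J$. Off the exceptional events, we thus obtain
\[
\|\hat P/A(x)-P_x\|_\psi\le4\|1\|_\psi\sup|g_\beta|+C\eta_n .
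\]
Since $|P_x|=1+O(\eta^*(x))$, it follows that
\[
\Big|\frac{M_x(\beta)}{|A(x)|}-1\Big|\le\frac{|\beta-\alpha|}5+C\eta^*(x)\le\frac12 .
\]
Also $|\log\{f(\lambda x_0)/f(x_0)\}+\alpha\log\lambda|\le\eta^*(\lambda x_0)\log\lambda$. Therefore
\[
|\Psi(\beta)-(\beta-\alpha)\log\lambda|\le2|\beta-\alpha|+(\log\lambda+C)\eta^*(\lambda x_0).
\]
So $\Psi(\beta)$ has the sign of $\beta-\alpha$ as soon as $|\beta-\alpha|$ exceeds
\[
d_n=\frac{\log\lambda+C}{\log\lambda-2}\,\eta^*(\lambda x_0).
\]
Thus $|\hat\alpha-\alpha|\le d_n+\eta_n^2$, and $R_n(\mu_0)\le d_n+O(\eta_n^2)$. Finally $\eta^*(\lambda x_0)\sim(3K\lambda)^\rho\eta^*(s_n)$. This proves the first claim. For $\rho=0$, let $\lambda\to\infty$.
\end{proof}

\section{Dependence on the innovations}\label{sec:dep}

We can now say exactly for which slowly varying envelopes the Gaussian bound extends to all innovation distributions.

\begin{theorem}\label{th:iff}
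Let $\rho=0$ and
\[
c_*=\liminf_{x\to0}\frac{\eta^*(x\eta^*(x))}{\eta^*(x)}\in[0,1].
\]
Then $R_n(\mu)\sim\eta^*(t_n)$ for every $\mu$ with mean $0$ and variance $1$ if and only if $c_*=1$. Likewise, $R_n(\mu)$ is of exact order $\eta^*(t_n)$ for every such $\mu$ if and only if $c_*>0$.
\end{theorem}

The condition $c_*=1$ is familiar in the theory of slow variation; see \citet{BS}.

\begin{example}[Example~\ref{ex:log} continued]
Both logarithmic envelopes have $c_*=1$. For $\eta^*(x)=b/\log(1/x)$, the minimax risk is equivalent to $b/\log n$ for every innovation distribution with finite variance. By Theorem~\ref{th:lower}, observing the innovations does not even change the constant.
\end{example}

\begin{example}
Let $\eta^*(x)=\exp\{-\log^\gamma(1/x)\}$ with $0<\gamma<1$. Corollary~\ref{cor:sharp} applies. The number $u=\log(1/t_n)$ satisfies $u+2u^\gamma=\log n+o(1)$, whence
\[
\log\{\eta^*(t_n)/\eta^*(1/n)\}\sim2\gamma\log^{2\gamma-1}n .
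\]
By Remark~\ref{rem:gauss}, the ratio of the Bernoulli minimax risk to the Gaussian one tends to $1$ if $\gamma<1/2$, to $1/e$ if $\gamma=1/2$, and to $0$ if $\gamma>1/2$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{th:iff}]
Put $\chi(x)=x\eta^*(x)$. By \eqref{tn}, $1/n\sim t_n\eta^*(t_n)^2\ge\chi(\chi(t_n))$ for large $n$. Theorems~\ref{th:lower} and~\ref{th:all} then give, for every $\mu$,
\[
c_*^2\le\liminf_n\frac{R_n(\mu)}{\eta^*(t_n)}\le\limsup_n\frac{R_n(\mu)}{\eta^*(t_n)}\le1 .
\]
This proves that both conditions are sufficient.

Conversely, \eqref{potter} gives $\eta^*(1/n)\ge c\,\eta^*(t_n)^{2r+1}$. Hence $s_n\le\chi(t_n)$ for large $n$, and Theorem~\ref{th:sign} yields
\[
R_n(\mu_0)\le\{1+o(1)\}\,\eta^*(\chi(t_n)).
\]
Let $x\to0$ along a sequence realising $c_*$, and take $n=\lfloor x^{-1}\eta^*(x)^{-2}\rfloor$. Then $t_n\eta^*(t_n)^2\sim x\eta^*(x)^2$. Since $\eta^*$ is monotone, $t_n\sim x$. Therefore $\liminf_nR_n(\mu_0)/\eta^*(t_n)\le c_*$, and both conditions are necessary.
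\end{proof}

\section{Technical results}\label{sec:tech}

\begin{lemma}\label{lem:H}
For $0<\tau\le1/2$ there is $H_0\in\mathcal H^2$, with real coefficients and continuously differentiable on $(0,\pi]$, such that
\[
|1+x\operatorname{Re}H_0'(x)|\le\mathbf 1_{\{x>\tau\}},\qquad[H_0](x)\le C\log(1+\tau/x).
\]
\end{lemma}

\begin{proof}
Let $k$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $h(u)=\int_{|u|}^\infty k(s)\,ds/s$. Let $H_0$ have real part $h(x/\tau)$, and let its imaginary part be the conjugate function. The first claim, and the second for the real part, are immediate.

The kernel $\frac12\cot(u/2)-1/u$ is smooth for $|u|\le\pi+1$. So $\operatorname{Im}H_0(x)$ differs from $\tilde h(x/\tau)$ by a function with $C^1$ norm $O(\tau)$, where $\tilde h$ is the Hilbert transform of $h$ on the line. For $u\ge3$, compactness of the support of $h$ gives $|\tilde h(u)|+|u\tilde h'(u)|\le C/u$. On $(0,3]$, both $\tilde h$ and $\tilde h'$ are bounded. Indeed $h(u)-\frac12\log(1+u^{-2})$ is smooth and integrable, and the Hilbert transform of $\frac12\log(1+u^{-2})$ is $\arctan(1/u)$.
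\end{proof}

From now on, functions on the circle are extended periodically, and $|y|$ is the distance from $y$ to $2\pi\mathbb Z$. Put $\delta'=(1+\delta)/2$. The quantity $|x(\log f)'(x)|$ is bounded, and is at most $\delta'$ near $0$, uniformly over $\mathcal F$. Hence
\begin{equation}\label{ratio}
\frac{f(y)}{f(x)}\le C\max\Big(\frac{|y|}{|x|},\frac{|x|}{|y|}\Big)^{\delta'},\qquad
\Big|\log\frac{f(y)}{f(x)}\Big|\le C\Big|\log\frac{|y|}{|x|}\Big| .
\end{equation}
Recall that $A=\sqrt{2\pi f}\,e^{\ii\varphi}$, where $2\varphi$ is the conjugate function of $\log f$.

\begin{lemma}
For $f\in\mathcal F$, $|u|\le\pi$ and $0<x\le1/4$,
\begin{gather}
\int_{-\pi}^\pi\Big|\frac{f(y)}{f(y-u)}-1\Big|\,dy\le C|u|^{1/2},\label{L1}\\
\int_x^{2x}|A(y-u)-A(y)|^2\,dy\le Cf(x)|u| .\label{L2}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{ratio}, the integrand in \eqref{L1} is at most $C|u|/|y|$ for $|y|\ge2|u|$, and its integral over $|y|\le2|u|$ is $O(|u|)$. This proves \eqref{L1}.

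If $|u|>x/2$, then \eqref{ratio} bounds the integral in \eqref{L2} by $Cxf(x)(|u|/x)^{\delta'}\le Cf(x)|u|$. If $|u|\le x/2$, the integrand is at most
\[
Cf(x)\{u^2/x^2+|\varphi(y-u)-\varphi(y)|^2\}.
\]
Conjugation commutes with translations and is a contraction on $L^2$. Therefore
\[
\int_{-\pi}^\pi|\varphi(y-u)-\varphi(y)|^2dy\le C\int_{-\pi}^\pi\log^2\frac{|y-u|}{|y|}\,dy\le C|u| .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:poly}
For $f\in\mathcal F$ and $0<x\le1/4$, there is a complex polynomial $P_x$ of degree at most $r$ such that, for $1\le u\le2$,
\[
\big|u^{\alpha/2}A(xu)/A(x)-P_x(u)\big|+\big||P_x(u)|-1\big|\le C\eta^*(x).
\]
\end{lemma}

\begin{proof}
Let $g(y)=\log\{L(y)/L(x)\}$, so that $|g(y)|\le\eta^*(x\vee|y|)\,|\log(|y|/x)|$. The modulus of $u^{\alpha/2}A(xu)/A(x)$ is $e^{g(xu)/2}=1+O(\eta^*(x))$. It remains to treat the phase.

Let $\omega$ be a fixed smooth cutoff, equal to $1$ on $[1/2,3]$ and supported in $[1/4,4]$. The function $g(y)\omega(y/x)$ has Lipschitz constant $O(\eta^*(x)/x)$ and support of length at most $4x$. Its conjugate is therefore $O(\eta^*(x))$ on $[x,2x]$. Thus $\varphi(xu)=q(u)+O(\eta^*(x))$, where $2q(u)$ is the conjugate of
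\[
y\mapsto-\alpha\log|y|+g(y)\{1-\omega(y/x)\}
\]
evaluated at $xu$.

The conjugate of $\log|y|$ has bounded derivatives of every order on $(0,1]$. Indeed the conjugate of $\log|2\sin(y/2)|$ is $(y-\pi)/2$ there, and the difference of the two logarithms is bounded and smooth on $(-\pi,\pi)$. For the other term we differentiate the kernel. For $1\le k\le r+1$ and $1\le u\le2$, this gives
\begin{align*}
|q^{(k)}(u)|&\le Cx^k+Cx^k\int_0^\pi\frac{|g(y)|}{(x+y)^{k+1}}\,dy\\
&\le Cx^k+C\eta^*(x)+C\int_1^{\pi/x}\frac{\eta^*(xv)\log v}{v^{k+1}}\,dv
\le C\eta^*(x)^{k/(r+1)}.
\end{align*}
The last step uses $x^{r+1}\le C\eta^*(x)$ and $\eta^*(xv)\le C\{\eta^*(x)v^r\}^{k/(r+1)}$, which follow from \eqref{potter} and the boundedness of $\eta^*$. By the chain rule, the derivative of order $r+1$ of $e^{\ii\{q(u)-q(1)\}}$ is $O(\eta^*(x))$. Take for $P_x$ its Taylor polynomial of degree $r$ at $1$.
\end{proof}

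We use the Hanson--Wright inequality in the following form \citep[Theorem~1.1]{RV}. For independent symmetric signs $\epsilon$ and a real symmetric matrix $M$,
\begin{equation}\label{HW}
\PP(|\epsilon^\top M\epsilon-\operatorname{tr}M|>t)\le2\exp\big\{-c\min(t^2/\|M\|_\HS^2,\ t/\|M\|)\big\}.
\end{equation}
It extends by truncation to infinite matrices of trace class.

\begin{lemma}\label{lem:decode}
If $\mu=\mu_0$, there are functions $\hat\epsilon_t$ of $X_1,\dots,X_n$ such that
\[
\sup_{f\in\mathcal F}\PP_f(\hat\epsilon_t\ne\epsilon_t\text{ for some }t\in[n/10,n])\le C\exp(-n^c).
\]
\end{lemma}

\begin{proof}
Put $b=(1-\delta')/2$ and $p=\lfloor n^{b/12}\rfloor$. Estimate the autocovariances $\gamma(j)$, $0\le j\le p$, by $\hat\gamma(j)=(n-p)^{-1}\sum_{t=p+1}^nX_tX_{t-j}$. Let $\phi$ and $\hat\phi$ solve the true and the estimated Yule--Walker equations of order $p$, with $\hat\phi=0$ if the latter are singular. Set
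\[
\hat\epsilon_t=\operatorname{sign}\Big(X_t-\sum_{j=1}^p\hat\phi_jX_{t-j}\Big).
\]
This is scale invariant, so we may assume $f(\pi)=1$. By \eqref{ratio}, $c|y|^{\delta'}\le f(y)\le C|y|^{-\delta'}$, and hence $a_0\ge c$. Call an event negligible if its probability is at most $C\exp(-n^c)$.

Write $X_t-\sum\phi_jX_{t-j}=a_0\epsilon_t+e_t$, where $e_t$ is linear in the earlier innovations. Let $g$ be the Fej\'er mean of order $p$ of $|A|^{-2}$. By the Fej\'er--Riesz theorem, $g=|P|^2$ for a real outer polynomial $P$ of degree at most $p$. By Jensen's inequality, the square of its constant term is $\exp(\int\log g\,dy/2\pi)\ge a_0^{-2}$. The optimality of $\phi$ and \eqref{L1} now give
\[
a_0^2+\E e_t^2\le\frac{a_0^2}{2\pi}\int_{-\pi}^\pi g|A|^2dy\le a_0^2(1+Cp^{-1/2}).
\]
By Hoeffding's inequality, outside a negligible event, $|e_t|\le a_0/2$ and $|X_t|\le p$ for $1\le t\le n$.

The class is bounded in $L^{1/(1-b)}$, so $\gamma$ is bounded in $\ell^{1/b}$ by the Hausdorff--Young inequality. The symmetric matrix $M$ of the quadratic form $\hat\gamma(j)$ therefore satisfies
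\[
\|M\|^2\le\|M\|_\HS^2\le\frac Cn\sum_{|k|\le2n}\gamma(k)^2\le Cn^{-2b}.
\]
By \eqref{HW}, $\max_j|\hat\gamma(j)-\gamma(j)|\le n^{-b/2}$ outside a negligible event.

A polynomial of degree less than $p$ has at most a fraction $1/\pi$ of its squared norm on $|y|\le1/p$. The covariance matrix of order $p$ thus has an inverse of norm at most $Cp$, and $|\phi|\le Cp^{3/2}$. Its estimate differs from it by at most $pn^{-b/2}=o(1/p)$ in norm. Hence
\[
\sum_j|\hat\phi_j-\phi_j|\le Cp^4n^{-b/2}\le Cp^{-2}.
\]
For $p<t\le n$, the estimated residual then differs from $a_0\epsilon_t$ by at most $a_0/2+C/p$. For large $n$ it has the sign of $\epsilon_t$.
\end{proof}

\end{document}
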